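\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccot}{arccot}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Isospectral Steering of Transition Matrices:\\ A Dimension-Free Law for Balanced Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which transition matrices of $\dot X_t=A_tX_t$ can be reached in a given time when the gain $A_t$ is symmetric and has a fixed, nonzero, traceless spectrum $d_1\ge\dots\ge d_n$. Majorization governs the singular values $\sigma_k$ of the target, but says nothing about the rotation angles $\theta_1\ge\theta_2\ge\cdots$ of its polar factor. We find the law that governs these angles. If the spectrum is symmetric about the origin, the minimal time is, up to absolute constant factors,
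\[
\max_{1\le m<n}\frac{\log(\sigma_1\cdots\sigma_m)+\sqrt{\theta_1+2\theta_2+\dots+\bar m\,\theta_{\bar m}}}{d_1+\dots+d_m},\qquad \bar m=\min(m,n-m).
\]
For other spectra the upper bound persists, while the lower bound loses a factor $\beta$ that measures the imbalance between expansion and contraction. Every criterion based on singular values and angles must lose a factor of order at least $\sqrt\beta$. The time estimate follows from a quantitative form of Ballantine's theorem. For each real matrix of positive determinant and each $N\ge6$, we construct a factorization into $N$ positive definite factors whose total logarithmic size is minimal, within an absolute constant, in all unitarily invariant norms at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the motion of an ensemble of labeled particles in a quadratic potential whose principal axes can be turned but whose principal curvatures cannot be changed. The particles are carried by the transition matrix
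\begin{equation}\label{eq:dyn}
\dot X_t=A_tX_t,\qquad X_0=I,\qquad A_t=U_tDU_t^\top,\quad U_t\in O(n),
\end{equation}
where $D$ is a fixed diagonal matrix. Sabbagh and Georgiou \cite{SG} introduced this \emph{isospectral steering}, after it was observed in \cite{SEAG} that shear-minimizing gains have constant spectrum. They showed that the covariances $X_TX_T^\top$ reachable from the identity are characterized by majorization. They left open the description of the reachable transition matrices themselves.

The difference between the two problems is rotation. A flow that is irrotational at every instant can return the covariance to its initial value and leave the particles rotated. This is the holonomy studied by Abdelgalil and Georgiou \cite{AGhol}. Its discrete counterpart is Ballantine's theorem that every real matrix of positive determinant is a product of five positive definite matrices \cite{Bal}; a construction with six factors, which treats one plane of rotation at a time, is given in \cite{AGfac}. These results say that rotations can be produced, but not at what cost. The majorization condition gives no information either, since all singular values of a rotation equal one.

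For $n=2$ the cost is known from the sub-Riemannian geometry of $SL(2,\mathbb R)$ \cite{BR,DC}. In higher dimensions, the ball--box theorem \cite{Mon} says that a small rotation costs about the square root of its size. Its constants depend on $n$ and $D$, so it does not tell how many planes can be turned at once, or how the individual eigenvalues of $D$ enter. We are not aware of an earlier two-sided estimate that does.

In this paper we determine the reachable set of \eqref{eq:dyn} up to a rescaling of time. The rescaling factor is absolute when the spectrum of $D$ is symmetric about the origin, and for a general traceless spectrum it depends only on the imbalance $\beta$ defined in Section~\ref{sec:problem}. The partial sums $d_1+\dots+d_m$ that bound the stretch turn out to bound also the quantities $(\theta_1+2\theta_2+\dots+m\theta_m)^{1/2}$. Up to that factor, there is no further obstruction. We also determine, up to absolute constants, how the cost of a factorization depends on the number $N\ge6$ of positive definite factors. The constants that come out of the proofs are large, and we have not tried to optimize them.

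Several ideas come from earlier work. The weights $1,2,3,\dots$, and the device of turning different planes at different frequencies, appear in Brockett's solution of the quadratic-cost problem on the free nilpotent group of step two \cite{Bro}; see also \cite{RS}. Our protocols are discrete versions of the curves $e^{t\Omega}e^{t(A-\Omega)}$, which are the geodesics in \cite{BR}. Lower bounds on length in terms of holonomy angles are known in quantum control as isoholonomic inequalities \cite{Son}; they concern Frobenius length on a compact Grassmannian. Our lower bound rests on the weak-type theorem for triangular truncation of Matsaev, Gohberg and Krein \cite{GK}; see \cite{STZ} for its modern forms. We prove the version that we need.

The paper is arranged as follows. Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:lemmas} collects the technical lemmas. Section~\ref{sec:prooffac} proves the factorization theorem, and Section~\ref{sec:proofmain} deduces the main theorem from it. Section~\ref{sec:imbalance} shows that the imbalance cannot be ignored. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

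\subsection*{Notation}

We write $\mathbb S^n$ for the real symmetric matrices and $\blambda(A)$ for the decreasing vector of eigenvalues of $A\in\mathbb S^n$. Majorization is denoted by $\prec$. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ of a matrix are continued by zeros. The operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_1$, and
\[
\|M\|_{(m)}=\sigma_1(M)+\dots+\sigma_m(M)
\]
is the Ky Fan norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{The problem of reachable transition matrices}\label{sec:problem}

Let $n\ge2$, and let $D=\diag(d_1,\dots,d_n)\neq0$ be traceless, with $d_1\ge\dots\ge d_n$. A nonzero trace would only multiply $X_t$ by a scalar. Denote by $\mathcal G(D,T)\subset SL(n,\mathbb R)$ the set of end points $X_T$ of \eqref{eq:dyn} over all measurable $t\mapsto U_t$.

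\begin{problem}\label{prob}
Describe $\mathcal G(D,T)$, and determine the minimal time
\[
T_*(X,D)=\inf\{T>0\mid X\in\mathcal G(D,T)\},\qquad X\in SL(n,\mathbb R).
\]
\end{problem}

The spectrum enters through the partial sums $h_m=d_1+\dots+d_m$. This sequence is concave, vanishes at $m=0$ and $m=n$, and is positive in between. The partial sums for $-D$ are $h_{n-m}$. We define the \emph{imbalance}
\[
\beta=\beta(D)=\max_{1\le m<n}\frac{h_m}{h_{n-m}}\in[1,n-1].
\]
It equals $1$ exactly when the spectrum is symmetric about the origin. We call a family of spectra \emph{balanced} if $\beta$ is bounded on it.

The target enters through its polar decomposition $X=RP$, where $R\in SO(n)$ and $P$ is positive definite. The matrix $R$ rotates $\lfloor n/2\rfloor$ mutually orthogonal planes by angles
\[
\pi\ge\theta_1\ge\theta_2\ge\dots\ge\theta_{\lfloor n/2\rfloor}\ge0,
\]
which we call the \emph{angles} of $X$ and continue by zeros. Set
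\begin{equation}\label{eq:sTheta}
s_m(X)=\sum_{k\le m}\log\sigma_k(X),\qquad \Theta_m(X)=\Big(\sum_{k\le m}k\,\theta_k\Big)^{1/2}.
\end{equation}
In this notation, the result of \cite[Section 4]{SG} says that the singular values occurring in $\mathcal G(D,T)$ are those with $s_m\le Th_m$ for all $m<n$ and $s_n=0$.

\section{Conditions for reachability}\label{sec:results}

Our main result answers Problem~\ref{prob} in terms of
\begin{equation}\label{eq:tau}
\tau(X,D)=\max_{1\le m<n}\frac{s_m(X)+\Theta_{\min(m,n-m)}(X)}{h_m}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, all traceless $D\ne0$ and all $X\in SL(n,\mathbb R)$,
\[
\frac{c}{\beta(D)}\,\tau(X,D)\le T_*(X,D)\le C\,\tau(X,D).
\]
For every $T>T_*(X,D)$, the matrix $X$ is reached at time exactly $T$ by a piecewise constant isospectral gain. In particular,
\[
\{X\mid \tau(X,D)<T/C\}\subset\mathcal G(D,T)\subset\{X\mid\tau(X,D)\le\beta T/c\}.
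\]
\end{theorem}

Thus, for balanced spectra, the position of the planes of rotation relative to the axes of stretch affects the minimal time by at most a bounded factor, in every dimension. For unbalanced spectra this fails.

\begin{theorem}\label{thm:imbalance}
For every traceless $D\ne0$ there are $X,X'\in SL(n,\mathbb R)$, with the same singular values and the same angles, such that
\[
T_*(X',D)\ge c\sqrt{\beta(D)}\;T_*(X,D)>0.
\]
\end{theorem}

Together, the two theorems say that a family of spectra admits a constant-factor criterion in terms of singular values and angles \emph{if and only if} it is balanced.

\begin{remark}\label{rem:sign}
If the sign of the potential may be reversed, so that $A_t=\pm U_tDU_t^\top$, then no balance is needed. Let $\bar D=\frac12\diag(d_i-d_{n+1-i})$, so that $\beta(\bar D)=1$. This matrix is the mean of two commuting admissible gains, and $\blambda(\pm D)\prec2\blambda(\bar D)$. By Lemma~\ref{lem:relax} below, the minimal time lies between $\frac12T_*(X,\bar D)$ and $T_*(X,\bar D)$. It is therefore $\asymp\tau(X,\bar D)$ for every traceless $D\neq0$.
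\end{remark}

\begin{remark}
The matrices in $SL(n,\mathbb R)$ that carry a covariance $\Sigma_0$ to a covariance $\Sigma_1$ of the same determinant are $\Sigma_1^{1/2}Q\Sigma_0^{-1/2}$, with $Q\in SO(n)$. Theorem~\ref{thm:main} therefore gives the minimal covariance steering time, within the same factors, as $\min_Q\tau(\Sigma_1^{1/2}Q\Sigma_0^{-1/2},D)$. We do not evaluate this minimum.
\end{remark}

Theorem~\ref{thm:main} follows from a statement about finite products, which also accounts for the number of factors. For an integer $N\ge2$, divide the positive integers into the blocks $I_j=\{k\mid N^j\le k<N^{j+1}\}$, $j\ge0$, and set
\begin{equation}\label{eq:ThetaN}
\Theta_m^N(X)=\sum_{j\ge0}\vartheta_j,\qquad \vartheta_j=\Big(\sum_{k\in I_j,\ k\le m}k\,\theta_k\Big)^{1/2}.
\end{equation}
We always have $\Theta_m\le\Theta_m^N$, with equality when $N>n/2$.

\begin{theorem}[Quantitative Ballantine theorem]\label{thm:fac}
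Let $X=RP$ be a real $n\times n$ matrix with positive determinant.
\begin{itemize}
\item[(i)] If $N\ge2$ and $X=e^{S_N}\cdots e^{S_1}$ with $S_j\in\mathbb S^n$, then for every $m\ge1$,
\[
\|\log P\|_{(m)}\le\sum_{j=1}^N\|S_j\|_{(m)},\qquad \Theta_m^N(X)\le C\sum_{j=1}^N\|S_j\|_{(m)}.
\]
\item[(ii)] If $N\ge6$, there is such a factorization in which $S_1=\log P$, the matrices $S_2,\dots,S_N$ share a spectrum that is symmetric about the origin, and for every $m\ge1$,
\[
\sum_{j=2}^N\|S_j\|_{(m)}\le C\,\Theta_m^N(X).
\]
\end{itemize}
\end{theorem}

The factorization in (ii) does not depend on $m$, and this has the following consequence.

\begin{corollary}\label{cor:universal}
For every unitarily invariant norm $\uin{\cdot}$, the factorization in Theorem~\ref{thm:fac}(ii) minimizes $\sum_j\uin{S_j}$ among all factorizations of $X$ into $N$ positive definite factors, within an absolute constant factor. If moreover $N>n/2$, then
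\[
\sum_j\uin{S_j}\le C\int_0^T\uin{A_t}\,dt
\]
for every integrable symmetric gain $A_t$, isospectral or not, with transition matrix $X_T=X$.
\end{corollary}

\begin{proof}
For a competing factorization with exponents $S_j'$, let $\delta=\sum_j\sigma(S'_j)$ be the sum of the vectors of singular values. By Theorem~\ref{thm:fac}, both $\sigma(S_1)$ and $(N-1)\sigma(S_2)$ are weakly majorized by $C\delta$. Ky Fan's dominance theorem \cite{Bha} and the triangle inequality for the gauge function of the norm give the first claim.

Since $\Theta_m\le\Theta_m^{N'}$ for all $N'\ge2$, part (i) bounds $\Theta_m$ for any number of factors. Replace $A_t$ by its averages over finer and finer partitions. By continuity, $\|\log P\|_{(m)}+\Theta_m(X)\le C\int\|A_t\|_{(m)}dt$. The same argument now applies with $\delta=\int\sigma(A_t)\,dt$.
\end{proof}

\section{Background and Technical Lemmas}\label{sec:lemmas}

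We use repeatedly the standard inequalities \cite{Bha}
\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M'),\qquad \sigma_{i+j-1}(MM')\le\sigma_i(M)\sigma_j(M').
\end{equation}
The first four lemmas serve the lower bound, and the last two serve the construction.

\subsection{Triangular truncation}

The first lemma is a finite-dimensional case of the theorem of Matsaev, Gohberg and Krein \cite[Chapter III]{GK}.

\begin{lemma}\label{lem:GK}
Let $M=H+K$ be a real matrix with real eigenvalues, where $H$ is positive semidefinite and $K$ is skew-symmetric. Then $\sigma_q(K)\le\dfrac{4\tr H}{\pi q}$ for all $q\ge1$.
\end{lemma}

\begin{proof}
Consider the convex set of complex matrices $Z=Z_1+iZ_2$, with $Z_1$ Hermitian and $Z_2$ positive definite. Their eigenvalues lie in the open upper half-plane. On this set
\begin{equation}\label{eq:arg}
\sum_j\arg\lambda_j(Z)=\sum_j\arccot\lambda_j\big(Z_2^{-1/2}Z_1Z_2^{-1/2}\big),
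\end{equation}
with all terms taken in $(0,\pi)$. Indeed, both sides are continuous determinations of $\arg\det Z$, and they agree at $Z=iI$.

Assume $\sigma_q(K)>0$, and put $y=1/\sigma_q(K)$. The spectrum of the Hermitian matrix $iK$ is symmetric about the origin, so $Z_1=I+iyK$ has at least $q/2$ nonpositive eigenvalues. Apply \eqref{eq:arg} to $Z=I+iy(M+\varepsilon I)$, $\varepsilon>0$. By the law of inertia, the right side is at least $\pi q/4$. The eigenvalues of $M$ are nonnegative, so the left side equals $\sum_j\arctan\big(y(\lambda_j(M)+\varepsilon)\big)\le y\tr(H+\varepsilon I)$. Let $\varepsilon\to0$.
\end{proof}

Let $V$ be the $N\times N$ block matrix with blocks $I_n$ below the diagonal, $\frac12I_n$ on the diagonal, and $0$ above it. Let $\iota$ be the column of $N$ blocks $I_n$. Then $V+V^\top=\iota\iota^\top$.

\begin{lemma}\label{lem:trunc}
Let $G=\diag(G_1,\dots,G_N)$ with positive semidefinite $G_j\in\mathbb S^n$. Then, for every $k\ge1$,
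\[
\sigma_k(GVG)\le\frac5k\sum_{j=1}^N\|G_j^2\|_{(k)}.
\]
\end{lemma}

\begin{proof}
Put $b_j=\sigma_k(G_j^2)$. By spectral calculus write $G_j=G_j'+G_j''$, with $G_j''=\min(G_j,\sqrt{b_j})$. Let $a=\sum_j\tr(G_j'^2)$ and $b=\sum_jb_j$. Since $(\sqrt x-\sqrt{b_j})_+^2\le(x-b_j)_+$, we have
\[
a+kb\le\sum_j\|G_j^2\|_{(k)}.
\]
The matrix $G'VG'=H+K$ is block triangular with symmetric diagonal blocks, so its eigenvalues are real. Its symmetric part $H=\frac12G'\iota\iota^\top G'$ is positive semidefinite with trace $a/2$. Take $q=\lceil k/3\rceil$. Then $\sigma_q(H)\le\frac{3a}{2k}$, and Lemma~\ref{lem:GK} gives $\sigma_q(K)\le\frac{2a}{k}$.

Summing over blocks shows that $G'VG''$ and $G''VG'$ have Frobenius norm at most $\sqrt{ab}$. Hence
\[
\sigma_q(G'VG''+G''VG')\le2\sqrt{3ab/k}\le a/k+3b.
\]
Finally, $\|G''VG''\|\le(\sum_{i,j}b_ib_j)^{1/2}=b$. Since $3q-2\le k$, the first inequality in \eqref{eq:weyl} gives $\sigma_k(GVG)\le\frac{9a}{2k}+4b$.
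\end{proof}

\subsection{The angles of a product}

For $X=RP$ with positive determinant, define
\[
E=\tfrac12\big(X+X^{-\top}\big)-I.
\]
If $X$ is the end point of \eqref{eq:dyn}, then $X^{-\top}$ is the end point for the gain $-A_t$. Thus $E$ contains no term of first order in the gain. It nevertheless controls all the angles.

\begin{lemma}\label{lem:angles}
For every $k\ge1$, $\theta_k\le\frac\pi2\,\sigma_k(E)$.
\end{lemma}

\begin{proof}
We may assume $k\le n/2$. We have $R^\top E=\frac12(P+P^{-1})-R^\top$, and $\frac12(P+P^{-1})\succeq I$. Choose $k$ orthonormal complex eigenvectors of $R^\top$ with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_k}$, and let $x$ be a unit vector in their span.

The real-linear functional $\zeta\mapsto\operatorname{Re}(ie^{-i\theta_k/2}\zeta)$ has norm one. It is at least $\sin(\theta_k/2)$ on $[1,\infty)$. At $e^{i\phi}$, with $\theta_k\le\phi\le\pi$, it equals $-\sin(\phi-\theta_k/2)\le-\sin(\theta_k/2)$. Therefore
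\[
\|Ex\|\ge|x^*R^\top Ex|\ge2\sin(\theta_k/2)\ge2\theta_k/\pi,
\]
and the max--min principle completes the proof.
\end{proof}

The next lemma is a state-space realization of a product, of the kind used for characteristic functions of Volterra operators \cite{GK}. Given $S_1,\dots,S_N\in\mathbb S^n$, write
\[
B_j=2\tanh(S_j/2)=G_jJ_jG_j,\qquad G_j=|B_j|^{1/2},
\]
where $J_j$ is a symmetric orthogonal matrix commuting with $G_j$. Note that $\sigma_q(B_j)\le\sigma_q(S_j)$. With $G=\diag(G_j)$ and $J=\diag(J_j)$, set
\begin{equation}\label{eq:FW}
F=G\iota,\qquad W=GVGJ,\qquad\text{so that}\quad F^\top F=\sum_j|B_j|,\quad F^\top JF=\sum_jB_j.
\end{equation}

\begin{lemma}\label{lem:real}
The matrices $I\pm W$ are invertible, and $X=e^{S_N}\cdots e^{S_1}$ satisfies
\[
X=I+F^\top J(I-W)^{-1}F,\qquad E=F^\top JYF,
\]
where $Y=\frac12\big[(I-W)^{-1}-(I+W)^{-1}\big]=W(I-W^2)^{-1}$.
\end{lemma}

\begin{proof}
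The matrix $W$ is block triangular with diagonal blocks $\tanh(S_j/2)$, so $I\pm W$ is invertible. The recursion $x_j=e^{S_j}x_{j-1}$ is equivalent to $x_j-x_{j-1}=B_ju_j$, where $u_j=\frac12(x_j+x_{j-1})$. Stacking the $u_j$ gives $u=\iota x_0+VGJGu$. Hence $v=Gu$ satisfies $v=Fx_0+Wv$, and $x_N=x_0+F^\top Jv$. This is the first formula. Changing the signs of all $S_j$ replaces $X$ by $X^{-\top}$, $J$ by $-J$, and $W$ by $-W$. Averaging the two formulas gives the expression for $E$.
\end{proof}

\subsection{Turning many planes with one shear}

For a diagonal $p\times p$ matrix $\Phi$, write $R(\Phi)=\begin{pmatrix}\cos\Phi&-\sin\Phi\\ \sin\Phi&\cos\Phi\end{pmatrix}$.

\begin{lemma}\label{lem:chain}
Let $\Phi=\diag(\phi_1,\dots,\phi_p)$ with $0<\phi_k\le\pi$, and let $L\ge5p$ be an integer. Then $R(\Phi)$ is a product of $L$ exponentials of symmetric matrices, each with eigenvalues $b,0,\dots,0,-b$, where $b>0$ and
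\begin{equation}\label{eq:chain}
(Lb)^2\le\frac1{\cos(2\pi p/L)}\sum_{k=1}^p\phi_k\big(\phi_k+(4k-2)\pi\big)\le49\sum_{k=1}^pk\,\phi_k.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_k=(2k-1)\pi/L$, $\omega_k=\mu_k+\phi_k/L$ and $\Lambda=\diag(\omega_k)$. Then
\[
0<\mu_1<\omega_1<\mu_2<\dots<\mu_p<\omega_p\le2\pi p/L\le2\pi/5.
\]
Because of this interlacing, the numbers
\[
z_k^2=-\frac{\prod_j(\cos\omega_k-\cos\mu_j)}{\prod_{j\ne k}(\cos\omega_k-\cos\omega_j)}
\]
are positive. They define $z\in\mathbb R^p$ such that $\cos\Lambda+zz^\top$ has the eigenvalues $\cos\mu_1,\dots,\cos\mu_p$. This classical fact is checked by evaluating the characteristic polynomial at the points $\cos\omega_k$. Comparing traces,
\begin{equation}\label{eq:z}
\|z\|^2=\sum_k(\cos\mu_k-\cos\omega_k)\le\frac12\sum_k(\omega_k^2-\mu_k^2).
\end{equation}

Let $e=z/\|z\|$. Choose unit vectors $u,v$ and numbers $\alpha,\alpha'>0$ with
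\[
\cos(\Lambda/2)\,u=\alpha e,\qquad \sin(\Lambda/2)\,v=\alpha'e.
\]
Then $\alpha\ge\cos(\omega_p/2)$ and $\alpha'\le\sin(\omega_p/2)$, so $\alpha^2-\alpha'^2\ge\cos(2\pi p/L)>0$. Define $b>0$ by $(\cosh b-1)(\alpha^2-\alpha'^2)=\|z\|^2$, and set
\[
S=b\begin{pmatrix}0&uv^\top\\ vu^\top&0\end{pmatrix},\qquad O=R(-\Lambda/2),\qquad M=Oe^SO.
\]
The eigenvalues of $S$ are as required, and \eqref{eq:chain} follows from \eqref{eq:z}, from $b^2/2\le\cosh b-1$, and from $4\pi/\cos(2\pi/5)<49$.

We have $e^S=I+(\cosh b-1)\diag(uu^\top,vv^\top)+b^{-1}(\sinh b)S$. The upper left block of $M$ is therefore
\[
M_{11}=\cos\Lambda+(\cosh b-1)(\alpha^2-\alpha'^2)ee^\top+\sinh b\,(\alpha'\alpha-\alpha\alpha')ee^\top=\cos\Lambda+zz^\top.
\]
Conjugation by $\diag(I,-I)$ inverts both $O$ and $e^S$, and hence inverts $M$. It follows that $\frac12(M+M^{-1})=\diag(M_{11},M_{22})$, and this matrix has each $\cos\mu_k$ as an eigenvalue. Since $M$ is real, it has the $2p$ distinct eigenvalues $e^{\pm i\mu_k}$. Consequently $M^L=-I$.

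Finally let $Q=R(\Lambda)=O^{-2}$. Then $Q^L=-R(\Phi)$, and $Q^{-1}e^S=OMO^{-1}$. Thus
\[
R(\Phi)=Q^L(Q^{-1}e^S)^L=\big(Q^{L-1}e^SQ^{-(L-1)}\big)\cdots\big(Qe^SQ^{-1}\big)\,e^S.\qedhere
\]
\end{proof}

\subsection{From majorized to isospectral gains}

\begin{lemma}\label{lem:relax}
Let $T\ge0$. Suppose that $X$ is a limit of finite products $\prod_je^{t_jA_j}$, where $A_j\in\mathbb S^n$, $\blambda(A_j)\prec\blambda(D)$, $t_j\ge0$ and $\sum_jt_j=T$. Then, for every $T'>T$, the matrix $X$ is reached at time exactly $T'$ by a piecewise constant gain isospectral to $D$. The hypothesis holds for the end point at time $T$ of any measurable symmetric gain with $\blambda(A_t)\prec\blambda(D)$.
\end{lemma}

\begin{proof}
As in \cite[Section 4]{SG}, the Birkhoff--von Neumann theorem writes each $A_j$ as a convex combination of commuting symmetric matrices isospectral to $D$. Each of the given products is thus reached at time $T$ by a piecewise constant isospectral gain.

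Every sufficiently small traceless $A\in\mathbb S^n$ satisfies $\blambda(A)\prec\blambda(D)$, because $h_m>0$ for $0<m<n$. These matrices include $0$ and generate the Lie algebra $\mathfrak{sl}(n,\mathbb R)$. By the Chow--Rashevskii theorem \cite{Mon}, finite products of their exponentials with total time $T'-T$ fill a neighborhood of $I$ in $SL(n,\mathbb R)$. Choose one of the given products $\tilde X$ so that $X\tilde X^{-1}$ lies in this neighborhood, and concatenate the two gains.

For the last assertion, replace the gain by its averages over fine partitions. The averages converge in $L^1$, and they lie in the convex set $\{A\mid\blambda(A)\prec\blambda(D)\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fac}}\label{sec:prooffac}

\subsection{The lower bound}

Submultiplicativity of the norms of compound matrices gives Horn's inequality $\log\sigma(X)\prec\sum_j\blambda(S_j)$. The sum of the $m$ largest absolute values of the entries of a vector is a symmetric norm. Applying it to both sides proves the first inequality in (i).

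For the second inequality we use the notation \eqref{eq:FW}, and put
\[
\delta_q=\sum_j\sigma_q(S_j),\qquad \kappa_m=\sum_{q\le m}\delta_q,\qquad \gamma_k=\sum_{k/N\le q\le k}\delta_q,\qquad \rho_k=\sigma_k(F)^2.
\]
We must show $\Theta_m^N\le C\kappa_m$. By \eqref{eq:FW} and the triangle inequality,
\begin{equation}\label{eq:rho}
\sum_{k\le m}\rho_k=\Big\|\sum_j|B_j|\Big\|_{(m)}\le\kappa_m.
\end{equation}

\medskip\noindent\emph{Step 1: individual angles.} We claim that
\begin{equation}\label{eq:pointwise}
\theta_{8k-7}\le21\,\rho_k\gamma_k/k\qquad\text{whenever }k\ge20\gamma_k.
\end{equation}
Let $l=\lfloor(k-1)/N\rfloor$, so that $\gamma_k=\delta_{l+1}+\dots+\delta_k$ and $l\le k/2$. Obtain $\hat G$ from $G$ by replacing the $l$ largest eigenvalues of each $G_j$ by zero. Then $G-\hat G$ has rank at most $Nl\le k-1$, and $GVG-\hat GV\hat G$ has rank at most $2k-2$. By Lemma~\ref{lem:trunc} and the monotonicity of $\delta_q$,
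\[
\sigma_{3k-2}(W)\le\sigma_k(\hat GV\hat G)\le\frac5k\sum_{q=l+1}^{l+k}\delta_q\le\frac{10\gamma_k}k=:\varepsilon\le\frac12.
\]
Hence there is a matrix $W_1$ with $\|W_1\|\le\varepsilon$ such that $W-W_1$ has rank at most $3k-3$. The differences $(I\pm W)^{-1}-(I\pm W_1)^{-1}$ obey the same rank bound. So $Y$ differs from $W_1(I-W_1^2)^{-1}$ by a matrix of rank at most $6k-6$, and
\[
\sigma_{6k-5}(Y)\le\frac{\varepsilon}{1-\varepsilon^2}\le\frac{4\varepsilon}3.
\]
Lemma~\ref{lem:real} and \eqref{eq:weyl} give $\sigma_{8k-7}(E)\le\frac43\rho_k\varepsilon$. Now \eqref{eq:pointwise} follows from Lemma~\ref{lem:angles}.

\medskip\noindent\emph{Step 2: summation.} Fix $m$, and put $i_0=160\kappa_m$. In each $\vartheta_j$ of \eqref{eq:ThetaN} we separate the indices $i<i_0$ from the others. For these indices we use only $\theta_i\le\pi$. Their total contribution to $\Theta^N_m$ is at most
\[
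\sqrt\pi\sum_{j:\,N^j<i_0}\min(N^{j+1},i_0)\le3\sqrt\pi\,i_0\le C\kappa_m.
\]

For $i\le m$ let $k(i)=\lceil i/8\rceil$, so that $8k(i)-7\le i\le8k(i)$ and $\gamma_{k(i)}\le\kappa_m$. If $i\ge i_0$, then \eqref{eq:pointwise} applies with $k=k(i)$ and gives
\[
i\,\theta_i\le168\,\rho_{k(i)}\gamma_{k(i)}.
\]
For each block that meets $[1,m]$, let $g_j=\max\{\gamma_{k(i)}\mid i\in I_j,\ i\le m\}$. A term $\delta_q$ occurs in $\gamma_{k(i)}$ only if $q\le i\le8Nq\le N^4q$. This range meets at most five blocks, so $\sum_jg_j\le5\kappa_m$. By the Cauchy--Schwarz inequality and \eqref{eq:rho}, the contribution of the indices $i\ge i_0$ is at most
\[
\sum_j\Big(168\,g_j\sum_{i\in I_j,\ i\le m}\rho_{k(i)}\Big)^{1/2}\le\big(168\cdot5\kappa_m\cdot8\kappa_m\big)^{1/2}\le C\kappa_m.
\]
This proves (i).

\subsection{The construction}

We divide the planes with $\theta_k>0$ into groups, called chains, and turn each chain with a single shear. Different chains occupy orthogonal subspaces and are turned simultaneously. The \emph{cost} of a chain $k_1<k_2<\cdots$ is $(\sum_ll\,\theta_{k_l})^{1/2}$.

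It suffices to find chains of length at most $(N-1)/5$ such that
\begin{equation}\label{eq:goal}
\text{for every $m$, the total cost of any $m$ or fewer chains is at most }C\,\Theta_m^N.
\end{equation}
Indeed, apply Lemma~\ref{lem:chain} with $L=N-1$ to each chain. Form direct sums of the exponents, extended by zero on the vectors fixed by $R$. This gives $R=e^{S_N}\cdots e^{S_2}$. The nonzero eigenvalues of each $S_j$ consist of one pair $\pm b$ for each chain, where $(N-1)b$ is at most seven times the cost of that chain. With $S_1=\log P$, statement (ii) then follows from \eqref{eq:goal}.

\medskip\noindent\emph{Step 1: a weight.} For $k\in I_j$ define $w(k)\ge0$ by
\[
w(k)^2=N^{2j}\theta_{N^j}+\sum_{N^j<i\le k}i\,\theta_i.
\]
The coefficients on the right add up to a number between $k^2/2$ and $k^2$. Hence $k^2\theta_k\le2w(k)^2$. For $k\ge m$ we also have $w(k)^2\le w(m)^2+k^2\theta_m$, whether or not $k$ and $m$ lie in the same block. Combining the two inequalities,
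\begin{equation}\label{eq:wmono}
\frac{w(k)}k\le\frac{2w(m)}m\qquad(k\ge m).
\end{equation}
Fix $m$. For $N^j\le m$, let $w_j$ be the largest value of $w(k)$ with $k\in I_j$ and $k\le m$. Then $w_j\le N^j\sqrt{\theta_{N^j}}+\vartheta_j$. The first term is at most $\vartheta_0$ if $j=0$. It is at most $2\vartheta_{j-1}$ if $j\ge1$, because $\sum_{i\in I_{j-1}}i\ge N^{2j}/4$. Therefore
\begin{equation}\label{eq:wsum}
\sum_{j:\,N^j\le m}w_j\le4\,\Theta_m^N.
\end{equation}

\medskip\noindent\emph{Step 2: the chains.} Cut each block $I_j$ with $\theta_{N^j}>0$ into consecutive intervals $[r,r')$, starting from $r=N^j$. Here $r'$ is the first index of the block with $w(r')>2w(r)$, or $r'=N^{j+1}$ if there is no such index. This rule does not involve $m$. The chains are the residue classes modulo $10r$ within $[r,r')$, with the indices of zero angles removed.

An interval produces at most $10r$ chains. Since $r'\le Nr$, each has at most $\lceil N/10\rceil$ elements, and $\lceil N/10\rceil\le(N-1)/5$ for $N\ge6$. The $l$-th element of a chain satisfies $lr\le k_l<r'$. For $l\ge2$, this gives
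\[
r^2\,l\,\theta_{k_l}\le r^2\,l\,\theta_{lr}\le2\sum_{(l-1)r<i\le lr}i\,\theta_i.
\]
Summing over $l$, and using $r^2\theta_r\le2w(r)^2$ for $l=1$, we get
\[
r^2\sum_ll\,\theta_{k_l}\le2w(r)^2+2\sum_{r<i<r'}i\,\theta_i=2w(r'-1)^2\le8w(r)^2.
\]
Thus every chain from $[r,r')$ costs at most $3w(r)/r$.

\medskip\noindent\emph{Step 3: the total cost.} Within a block, $w(r)$ at least doubles from one interval to the next. All the chains from intervals with $r\le m$ therefore cost together at most
\[
30\sum_{r\le m}w(r)\le60\sum_{j:\,N^j\le m}w_j,
\]
where the first sum runs over the left end points of the intervals. By \eqref{eq:wmono}, each of the other chains costs at most $6w(m)/m$, so any $m$ of them cost at most $6w(m)$. Now \eqref{eq:wsum} gives \eqref{eq:goal}, and the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

The assertion about times $T>T_*$ follows from Lemma~\ref{lem:relax}. It remains to compare $T_*$ with $\tau$.

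\medskip\noindent\emph{Upper bound.} Take the factorization of Theorem~\ref{thm:fac}(ii) with $N\ge\max(6,n)$, so that $\Theta_m^N=\Theta_m$. By \eqref{eq:tau}, $\blambda(S_1)\prec\tau\blambda(D)$. For $j\ge2$ the spectrum of $S_j$ is symmetric about the origin, so its partial sums of orders $m$ and $n-m$ coincide. The $m$-th partial sum for $(N-1)S_j$ is thus at most $C\Theta_{\min(m,n-m)}\le C\tau h_m$. That is,
\[
\blambda(S_j)\prec\frac{C\tau}{N-1}\,\blambda(D),\qquad j=2,\dots,N.
\]
Lemma~\ref{lem:relax} now gives $T_*\le(1+C)\tau$.

\medskip\noindent\emph{Lower bound.} Let $T>T_*$. Write $X$ as a finite product of matrices $e^{t_jA_j}$, with each $A_j$ isospectral to $D$ and $\sum_jt_j=T$. Horn's inequality gives $s_m\le Th_m$. Theorem~\ref{thm:fac}(i) gives $\Theta_m\le CT\|D\|_{(m)}$, whatever the number of factors.

Let $m\le n/2$. Concavity of the partial sums implies
\begin{equation}\label{eq:concave}
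h_q\le2h_m,\qquad h_{n-q}\le2h_{n-m}\qquad(0\le q\le m).
\end{equation}
The $m$ entries of $D$ of largest modulus consist of its $p$ largest and its $q$ smallest entries, for some $p+q=m$. Hence
\begin{equation}\label{eq:KyFanD}
\|D\|_{(m)}=h_p+h_{n-q}\le2(h_m+h_{n-m})\le4\beta\min(h_m,h_{n-m}).
\end{equation}
Inserting these bounds into \eqref{eq:tau} gives $\tau\le C\beta T$. Let $T\downarrow T_*$. \qed

\section{Imbalance and the position of the rotation}\label{sec:imbalance}

We now prove Theorem~\ref{thm:imbalance}. When expansion is much faster than contraction, a subspace can be turned quickly if it is also expanding, since the contracting part of the shear is then absorbed by the expansion. A subspace that does not expand has no such advantage.

\begin{proof}[Proof of Theorem~\ref{thm:imbalance}]
For $\beta<3$ we may take $X'=X\ne I$, so assume $\beta\ge3$. Since $T_*(X^{-\top},-D)=T_*(X,D)$, we may replace $D$ by $-D$ and assume that $\beta=h_m/h_{n-m}$ for some $m\le n/2$. Concavity gives $\beta\le(n-m)/m$, so $n\ge4m$.

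Let $\Pi$ and $\Pi'$ be the projections onto two mutually orthogonal subspaces of dimension $2m$. For small $\varepsilon>0$, let $R$ rotate $m$ orthogonal planes in the range of $\Pi$ by the angle $\varepsilon^2$. Let $R'$ do the same in the range of $\Pi'$. Lemma~\ref{lem:chain}, with $p=1$ and $L=5$, gives $R=e^{A_5/5}\cdots e^{A_1/5}$. Each $A_j$ is supported in the range of $\Pi$, where it has eigenvalues $\pm a$ of multiplicity $m$, with $a\le7\varepsilon$. Set
\[
S=a\Big(\Pi-\frac{2m}nI\Big),\qquad X=Re^S,\qquad X'=R'e^S.
\]
These matrices have the same singular values and the same angles.

The matrix $S$ commutes with each $A_j$, so $X=\prod_je^{(A_j+S)/5}$. The eigenvalues of $A_j+S$ are $2a-2am/n$, with multiplicity $m$, and $-2am/n$, with multiplicity $n-m$. Their partial sums are linear on each side of $m$ and are at most $2am$. By concavity, $\blambda(A_j+S)\prec(2am/h_m)\blambda(D)$. Lemma~\ref{lem:relax} gives
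\begin{equation}\label{eq:fast}
T_*(X,D)\le14\,\varepsilon m/h_m.
\end{equation}

Now let $T=2T_*(X',D)$. By Theorem~\ref{thm:main}, $T>0$ and $T=O(\varepsilon)$. Write $X'$ as a product of exponentials of matrices $S_j$ isospectral to $t_jD$, with $\sum_jt_j=T$, and apply Lemma~\ref{lem:real} to this product. In what follows, the $O$-terms may depend on $D$ but not on the number of factors.

We have $\|F\|^2=O(\varepsilon)$, and $\|W\|=O(\varepsilon)$ by Lemma~\ref{lem:trunc}. Therefore $X'-I=\sum_jB_j+O(\varepsilon^2)$. On the range of $\Pi'$, the matrix $X'$ is the contraction $e^{-2am/n}R'$. It follows that $\tr(\Pi'\sum_jB_j)\le O(\varepsilon^2)$. By \eqref{eq:concave} and concavity, the negative part $B_j^-$ of $B_j$ satisfies
\[
\tr(\Pi'B_j^-)\le t_j\max_{q\le2m}h_{n-q}\le2t_jh_{n-m}.
\]
Since $|B_j|=B_j+2B_j^-$, we obtain $\|F\Pi'\|_F^2\le4Th_{n-m}+O(\varepsilon^2)$.

Take $k=\lceil m/2\rceil$. By Lemma~\ref{lem:trunc} and the first inequality in \eqref{eq:KyFanD}, for small $\varepsilon$,
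\[
\sigma_k(Y)\le\frac{\sigma_k(W)}{1-\|W\|^2}\le\frac{6T\|D\|_{(m)}}k\le\frac{24\,Th_m}k.
\]
On the range of $\Pi'$ we have $E=\cosh(2am/n)R'-I$, and all $2m$ singular values of this restriction are at least $\sin(\varepsilon^2)$. Since $3k-2\le2m$, inequality \eqref{eq:weyl} gives
\[
\sin(\varepsilon^2)\le\sigma_{3k-2}(\Pi'E\Pi')\le\sigma_k(F\Pi')^2\,\sigma_k(Y)\le\frac{384\,T^2h_mh_{n-m}}{m^2}+O(\varepsilon^3).
\]
Hence $T\ge\varepsilon m\sqrt\beta/(20h_m)$ for small $\varepsilon$. Comparison with \eqref{eq:fast} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A single shear}

Let $D=\diag(1,0,\dots,0,-1)$. Then $h_m=1$ for $0<m<n$, and $\max_ms_m=\frac12\|\log P\|_1$. Theorem~\ref{thm:main} reads
\[
T_*(X,D)\asymp\|\log P\|_1+\Big(\sum_kk\,\theta_k\Big)^{1/2}.
\]
In particular, turning $m$ planes by the same angle $\theta$ takes time $\asymp m\sqrt\theta$. For a pure rotation, letting $L\to\infty$ in Lemma~\ref{lem:chain} gives the explicit bound
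\[
T_*(R,D)^2\le\sum_k\theta_k\big(\theta_k+(4k-2)\pi\big).
\]
For $R=-I_4$ this is $T_*\le\sqrt{10}\,\pi\approx9.93$. Applying the same bound to the two planes one after the other gives only $2\sqrt3\,\pi\approx10.88$.

\subsection{The number of factors}

Let $R\in SO(n)$ have the angles $\theta_k=k^{-2}$, $k\le n/2$, and let $6\le N\le n$. The sums $\vartheta_j^2$ in \eqref{eq:ThetaN}, with $m=n$, are each $O(\log N)$ and add up to $\asymp\log n$. At most $2\log n/\log N$ of them are nonzero. Theorem~\ref{thm:fac} therefore gives
\[
\inf\Big\{\sum_{j=1}^N\|S_j\|_1\ \Big|\ R=e^{S_N}\cdots e^{S_1},\ S_j\in\mathbb S^n\Big\}\asymp\frac{\log n}{\sqrt{\log N}}.
\]
With unrestricted $N$ the cost is $\asymp\sqrt{\log n}$. Thus, although five factors always suffice to represent a rotation, coming within a bounded factor of the least trace-norm cost can require a power of $n$ of them.

\subsection{Infinitely many planes}

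On an infinite-dimensional separable Hilbert space, every unitary operator is a product of boundedly many positive ones \cite{Pel}. If the logarithms of the factors must have finite total trace norm, our estimates give exact criteria, in which the constants play no role.

\begin{corollary}
Let $R$ be the direct sum, on real $\ell^2$, of plane rotations by angles $\pi\ge\theta_1\ge\theta_2\ge\cdots$ that tend to $0$.
\begin{itemize}
\item[(i)] $R$ is a norm-convergent product $\cdots e^{S_2}e^{S_1}$, with self-adjoint $S_j$ and $\sum_j\|S_j\|_1<\infty$, if and only if $\sum_kk\,\theta_k<\infty$.
\item[(ii)] $R$ is a finite product of this kind if and only if $\sum_k\sqrt{\theta_k}<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
For necessity, keep the first $n$ exponents and compress them to the first $n$ coordinates. The resulting products converge to $R$ in norm, and so do their polar factors. Their angles converge as well, since $2\sin(\theta_k/2)=\sigma_{2k}(R-I)$. By Theorem~\ref{thm:fac}(i), $\Theta_m(R)$ is bounded in $m$. If there are only $N$ factors, then $\Theta_m^N(R)$ is bounded too. By monotonicity of the angles and Cauchy condensation, the latter is equivalent to $\sum_k\sqrt{\theta_k}<\infty$.

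For sufficiency in (i), cut the indices into finite consecutive intervals so that $\sum k\theta_k\le4^{-i}$ on the $i$-th interval, for $i\ge2$. Apply Lemma~\ref{lem:chain} to the nonzero angles of each interval in turn. The $i$-th interval adds at most $14\cdot2^{-i}$ to the total trace norm. For (ii), apply the lemma with $p=1$ and $L=5$ to each plane, and take direct sums.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The transition matrices that isospectral steering can reach obey two families of inequalities. The first is the majorization of \cite{SG}, which limits stretch. The second limits rotation, through the weighted sums $\theta_1+2\theta_2+\dots+m\theta_m$. For balanced traceless spectra, the two families determine the reachable set up to a rescaling of time that is independent of the dimension, and balance is necessary for any such description by singular values and angles. The same analysis gives factorizations into any number $N\ge6$ of positive definite matrices that are optimal, within an absolute constant, for all unitarily invariant norms.

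Some questions remain. We have not determined the exact boundary of $\mathcal G(D,T)$ or the best constants. For unbalanced spectra, the smallest loss that a criterion in terms of singular values and angles can achieve lies between the orders $\sqrt\beta$ and $\beta$. A dimension-free description for such spectra would have to involve the position of the planes of rotation relative to the axes of stretch.

\end{document}
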